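# A Short Proof of the Fundamental Limits of Sampling-Based Reachability: A Wedge Inside a Shell

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Tabbara, Sibai and Mallada bounded, from above and below, the number of independent trajectory endpoints needed to recover a reachable set in Hausdorff distance. The difficult half of their result is the minimax lower bound. Its proof constructs two kinds of bodies with conical tips and verifies an inner-cone condition after a tip is removed. We replace these bodies by two spherical shells, one of which has a convex wedge in its cavity. The volumes are explicit, and the required local volume bound takes a few lines to check. This gives a short, self-contained proof of the same lower bound under weaker hypotheses. It covers coarser accuracies and, at a sufficiently small standardness scale, every local volume density below $1/2$. We also prove the upper bound with its original constants. Applied to a union of balls around the endpoints, the same covering lemma reduces the gap between the bounds from $2\cdot4^n$ to $2e$, up to logarithmic factors.

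*Index Terms:* Hausdorff distance, minimax lower bounds, reachability analysis, support estimation.

## I. Introduction

A reachable set can be estimated by drawing initial states at random, simulating the dynamics and recording the endpoints. Guarantees for such estimates have been stated in terms of uncovered probability mass [3] and of distance to the convex hull of the reachable set [4]. Liu et al. studied the Hausdorff distance to the reachable set itself, first under a positive-reach assumption [2] and then for standard initial sets and one-sided Lipschitz dynamics [1]. The main result of [1] places the sample complexity at a fine accuracy $r$, up to logarithms, between

$$
\frac1{2\rho\kappa}\Bigl(\frac{e^{\mu T}R}{2r}\Bigr)^n
\qquad\text{and}\qquad
\frac1{\rho\kappa}\Bigl(\frac{2e^{\mu T}R}{r}\Bigr)^n .
$$

Here $n$ is the dimension, $T$ the horizon and $\mu$ the one-sided Lipschitz constant. The parameters $R$, $\kappa$ and $\rho$ measure the size of the initial set, its local volume density and the sampling density.

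The upper bound is a covering argument, and most of the work lies in the lower bound. It calls for two admissible initial sets at Hausdorff distance at least $s$, each exceeding their common part by only a fraction $\kappa$ of the volume of a ball of radius $s$. The proof in [1], the only earlier one we know, attaches two conical tips to the outside of a ball and cuts off one or the other. The cut creates a rim of new corners, each of which must retain density $\kappa$. The tips must also protrude far enough from a body of prescribed volume. These requirements lead to different bodies for thin and wide tips, to estimates for an implicitly defined radius, and to a region-by-region search for inner cones [1, Lemmas 8–10].

These steps become unnecessary if the corner points into a cavity. Take a spherical shell and fill a convex wedge of its cavity. The shell already contains the continuation of the wedge, so nothing has to be fitted to it. Deleting the wedge leaves a shell, which has no corners. An explicit increase of the outer radius then restores the volume.

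*Contributions:* We prove both bounds of [1] without using any of its lemmas.

- **Simplicity.** A single construction proves the lower bound for all parameter values. Its geometry rests on three facts: a ball contains a cone at each of its points, moving away from a cavity does not enter it, and a convex cone is closed under addition.
- **Generality.** The lower bound keeps its exact constant and extends beyond the restrictions $\kappa\le\kappa_n$ and $r<e^{\mu T}R/16$ of [1], where $\kappa_n$ is defined below. Both extensions were left open in [1, Remark 3 and Section V].
- **Sharpness.** A second choice of radii in the covering lemma gives an upper bound with the same exponential base as the lower bound.

*Closely related work:* The statistical step is Le Cam's two-point method [7], and we keep the linear vector field and the mixture sampling laws of [1]. Testing for a small hole in a support is a familiar device, for which we claim no novelty. In particular, the lower bound of [2, Theorem 2] already corresponds to the mass of a full small ball, without the factor $1/(\rho\kappa)$. Our contribution is to obtain the factor $1/\kappa$ by refilling the hole with a convex wedge. The covering argument is classical [5, Theorem 3], [6, Theorem 3.3], and its transfer through the flow follows [1]. We include it so that the whole result is proved here.

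*Notation:* We write $\|\cdot\|$ for the Euclidean norm, $|A|$ for Lebesgue measure, $d_H$ for Hausdorff distance and $\log$ for the natural logarithm. The closed ball of radius $h$ about $x$ is $\mathcal B_h(x)$, with $\mathcal B_h:=\mathcal B_h(0)$ and $\omega_n:=|\mathcal B_1|$. For a unit vector $u$ and $\alpha\in(0,\pi/2)$, the cone $\{v:\langle v,u\rangle\ge\|v\|\cos\alpha\}$ occupies the same fraction $\vartheta_n(\alpha)\le\frac12$ of every ball $\mathcal B_h$. As in [1], $\kappa_n:=\vartheta_n(\pi/4)$.

## II. Preliminaries and Problem Statement

We use the model of [1]. Fix a domain $\mathcal X\subseteq\mathbb R^n$ and a horizon $T\ge0$. Let $\varphi(t,x)$ solve $\dot x=F(x)$ from the initial state $x$, and put $\varphi_T:=\varphi(T,\cdot)$.

**Assumption 1 (Well-posedness).** From each point of the initial set $S_0$, the solution exists on $[0,T]$, is unique and remains in $\mathcal X$.

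**Definition 1 (Standard set).** For $\kappa\in(0,1]$ and $\lambda>0$, a compact set $S$ is *$(\kappa,\lambda)$-standard* if

$$
|\mathcal B_h(x)\cap S|\ge\kappa\,\omega_nh^n\qquad\text{for all }x\in S,\ 0<h\le\lambda. \tag{1}
$$

**Definition 2 (Problem family).** Given also $R>0$, $\mu\in\mathbb R$ and $\rho\in(0,1]$, the family $\mathscr F=\mathscr F^{\rm std}_{R,\mu,\kappa,\lambda,\rho}$ consists of the triples $(S_0,F,P_0)$ with the following properties.

1. The set $S_0\subseteq\mathcal X$ is compact, has volume $\omega_nR^n$ and has a null boundary.
2. It is $(\kappa,\lambda)$-standard.
3. The field $F:\mathcal X\to\mathbb R^n$ is continuous, Assumption 1 holds, and $\langle F(x)-F(y),x-y\rangle\le\mu\|x-y\|^2$ on $\mathcal X$.
4. The probability law $P_0$ has support $S_0$ and a Lebesgue density that is at least $\rho/|S_0|$ almost everywhere on $S_0$.

The target is $S_T:=\varphi_T(S_0)$. The data are the endpoints $Y_i:=\varphi_T(X_i)$, $1\le i\le N$, where the $X_i$ are independent with law $P_0$. The law of one endpoint is $P_T$. A measurable estimator assigns a closed set $\widehat S_N\subseteq\mathbb R^n$ to the data, in such a way that both directed distances between it and any fixed target are Borel functions of the data. It may use the parameters of the family. An empty or unbounded estimate has infinite Hausdorff error.

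The problem is to find how large $N$ must be for some estimator to satisfy $P_T^N(d_H(\widehat S_N,S_T)\le r)\ge1-\delta$ throughout $\mathscr F$.

## III. Reachable Set Approximation from Endpoints

We first state three lemmas. The first yields the upper bounds, and the other two contain the geometry of the lower bound.

### A. Covering and Local Volume Bounds

**Lemma 1 (Random covering).** Let $(S_0,F,P_0)\in\mathscr F$, $\varepsilon,h\in(0,\lambda]$ and $\delta\in(0,1)$. If

$$
N\ge\frac1{\rho\kappa}\Bigl(\frac Rh\Bigr)^n\Bigl[n\log\frac{2R}{\varepsilon}+\log\frac1{\kappa\delta}\Bigr], \tag{2}
$$

then, with probability at least $1-\delta$, every point of $S_T$ is within $e^{\mu T}(\varepsilon+h)$ of an endpoint.

*Proof:* See Appendix A-A.

The next lemma is the usual inner-cone property of a ball. A variant appears in [1, Proposition 1].

**Lemma 2 (Balls).** For $\alpha\in(0,\pi/2)$, the ball $\mathcal B_R$ is $(\vartheta_n(\alpha),R\min\{1,2\cos\alpha\})$-standard. In particular, it is $(\kappa_n,R)$-standard.

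*Proof:* See Appendix A-B.

For $n\ge2$ and $0<\kappa\le\frac12$, define the wedge

$$
K:=\{(t\cos\phi,\,t\sin\phi):\ t\ge0,\ |\phi|\le\pi\kappa\}\times\mathbb R^{n-2}.
$$

Its opening angle $2\pi\kappa$ is at most $\pi$, so it is a closed convex cone. This and polar coordinates in the first two variables give

$$
K+K\subseteq K,\qquad |K\cap\mathcal B_h|=\kappa\,\omega_nh^n\quad(h>0). \tag{3}
$$

For $0<s<b$, define the shell $A(s,b):=\{x:s\le\|x\|\le b\}$.

**Lemma 3 (Shells with and without a wedge).** Let $n\ge2$ and $0<\kappa\le\frac12$, and suppose that $\mathcal B_R$ is $(\kappa,\lambda)$-standard. If $s>0$ and $s+2\lambda\le R\le b$, then both $A(s,b)$ and $A(s,b)\cup(K\cap\mathcal B_s)$ are $(\kappa,\lambda)$-standard.

*Proof:* See Appendix A-B.

### B. Sample Complexity Bounds

Equal radii in Lemma 1 give the upper bound of [1].

**Theorem 1 (Upper bound; [1, Theorem 1]).** Let $(S_0,F,P_0)\in\mathscr F$, $D_0:=\operatorname{diam}S_0$, $r>0$ and $\delta\in(0,1)$, and let $\widehat S_N$ contain every endpoint. In each of the following cases, with probability at least $1-\delta$, every point of $S_T$ is within $r$ of $\widehat S_N$.

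1. *Fine regime:* $r\le2e^{\mu T}\lambda$ and
$$
N\ge\frac1{\rho\kappa}\Bigl(\frac{2e^{\mu T}R}{r}\Bigr)^n\Bigl[n\log\frac{4e^{\mu T}R}{r}+\log\frac1{\kappa\delta}\Bigr].
$$
2. *Saturated regime:* $2e^{\mu T}\lambda<r<e^{\mu T}D_0$ and
$$
N\ge\frac1{\rho\kappa}\Bigl(\frac R\lambda\Bigr)^n\Bigl[n\log\frac{2R}{\lambda}+\log\frac1{\kappa\delta}\Bigr].
$$
3. *Trivial regime:* $r\ge e^{\mu T}D_0$ and $N\ge1$.

*Proof:* See Appendix A-A.

The endpoint cloud lies in $S_T$, so for this estimator Theorem 1 bounds the full Hausdorff error. We now turn to the main theorem.

**Theorem 2 (Minimax lower bound).** Let $n\ge2$, $R,\lambda>0$, $\mu\in\mathbb R$, $T\ge0$, $\rho\in(0,1]$, $\kappa\in(0,\frac12]$ and $\delta\in(0,\frac12)$. Assume that

- (H1) $\mathcal B_R$ is $(\kappa,\lambda)$-standard;
- (H2) $0<r<e^{\mu T}(R/2-\lambda)$;
- (H3) $\mathcal X$ contains a closed ball of radius $\sqrt2\,R\max\{1,e^{\mu T}\}$.

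If

$$
N<N_{\rm lb}(r,\delta):=\frac1{2\rho\kappa}\Bigl(\frac{e^{\mu T}R}{2r}\Bigr)^n\log\frac1{2\delta}, \tag{4}
$$

then every measurable estimator satisfies $P_T^N(d_H(\widehat S_N,S_T)>r)>\delta$ on some instance of $\mathscr F$.

*Proof:* See Appendix A-C.

**Remark 1 (Recovery of the original theorem).** Theorem 2 of [1] has the same threshold (4) and the same conclusion. It assumes $\kappa\le\kappa_n$, $\lambda\le3R/32$, $0<r<e^{\mu T}R/16$, and that $\mathcal X$ contains a ball of radius $3R\max\{1,e^{\mu T}\}$. Under these assumptions, (H1) follows from Lemma 2, (H2) from $R/2-\lambda\ge13R/32>R/16$, and (H3) from $\sqrt2<3$. Thus Theorem 2 contains that result in full.

**Remark 2 (Range of $\kappa$).** Since $\vartheta_n(\alpha)\to\frac12$ as $\alpha\to\pi/2$, Lemma 2 gives (H1) for any $\kappa<\frac12$ once $\lambda/R$ is small enough. For $n\ge2$ and $\kappa\ge\frac12$ the family is empty. Indeed, if $x\in S_0$ has maximal norm, then $\mathcal B_\lambda(x)\cap S_0$ lies in $\mathcal B_\lambda(x)\cap\mathcal B_{\|x\|}$. This is a closed proper subset of a half-ball, so its volume is less than $\frac12\omega_n\lambda^n$. For the value $\frac12$ as the standardness constant of smooth sets, see [10].

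**Remark 3 (The hard instances).** As in [1], the two instances have the same linear dynamics, and their sampling laws are uniform when $\rho=1$. Their initial sets have cavities, which Definition 2 permits. The proof gives no information about the subfamily of convex initial sets.

The base $e^{\mu T}R/(2r)$ in (4) is attained by the union-of-balls estimator of Devroye and Wise [8]. Enlarging an inner estimate divides its error between the two directed distances, an idea used for monotone boundaries in [9].

**Corollary 1 (Matching exponential base).** Let $(S_0,F,P_0)\in\mathscr F$, $0<r\le\frac12e^{\mu T}\lambda$, $\delta\in(0,1)$ and $\widehat S_N:=\bigcup_{i\le N}\mathcal B_r(Y_i)$. Then $d_H(\widehat S_N,S_T)\le r$ with probability at least $1-\delta$ whenever

$$
N\ge\frac e{\rho\kappa}\Bigl(\frac{e^{\mu T}R}{2r}\Bigr)^n\Bigl[n\log\frac{(n+1)e^{\mu T}R}{r}+\log\frac1{\kappa\delta}\Bigr]. \tag{5}
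$$

*Proof:* See Appendix A-A.

Where both results apply, the ratio of the thresholds in (5) and (4) is $2e$ times the bracket in (5), divided by $\log\frac1{2\delta}$. The factor $4^n$ of [1] is no longer present.

## IV. Conclusions and Open Problems

The minimax lower bound for reachability from independent endpoints follows from testing whether a shell has a wedge in its cavity. Placing the corner inside the set removes the geometric estimates of the original proof and enlarges the range of parameters. Together with Corollary 1, the bound identifies $(e^{\mu T}R/(2r))^n/(\rho\kappa)$ as the sample complexity at fine accuracies, up to an absolute constant and the displayed logarithmic terms.

Several questions are not settled here. The two-point argument does not produce the covering logarithm in (5), and it does not match the upper bound throughout the saturated regime. Condition (H1) leaves out any nonempty family whose geometric parameters are not met by a ball. Adaptive sampling lies outside the observation model.

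## Appendix A. Proofs for Section III

### A. Upper Bounds

*Proof of Lemma 1:* For $x,y\in S_0$, the function $w(t):=\|\varphi(t,x)-\varphi(t,y)\|^2$ satisfies $\dot w\le2\mu w$. Hence $e^{-2\mu t}w(t)$ is nonincreasing, and $\varphi_T$ is $e^{\mu T}$-Lipschitz on $S_0$.

If $z_1,\dots,z_M\in S_0$ have pairwise distances greater than $\varepsilon$, the balls $\mathcal B_{\varepsilon/2}(z_j)$ are disjoint, so (1) gives $M\kappa(\varepsilon/2)^n\le R^n$. Choose such points with $M$ maximal. Then every point of $S_0$ is within $\varepsilon$ of some $z_j$.

By (1) and the density bound, each $\mathcal B_h(z_j)$ has $P_0$-mass at least $q:=\rho\kappa(h/R)^n$. The probability that one of these balls contains no $X_i$ is therefore at most

$$
Me^{-Nq}\le\frac1\kappa\Bigl(\frac{2R}\varepsilon\Bigr)^ne^{-Nq}\le\delta,
$$

by (2). Otherwise, every point of $S_0$ is within $\varepsilon+h$ of some $X_i$, and we apply $\varphi_T$. ∎

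*Proof of Theorem 1:* In cases 1 and 2, use Lemma 1 with $\varepsilon=h=\min\{\frac12e^{-\mu T}r,\lambda\}$. In case 3, the Lipschitz bound gives $\operatorname{diam}S_T\le e^{\mu T}D_0\le r$, so $Y_1$ is within $r$ of every point of $S_T$. ∎

*Proof of Corollary 1:* Put $\sigma:=2re^{-\mu T}\le\lambda$, $\varepsilon:=\sigma/(n+1)$ and $h:=n\sigma/(n+1)$. Since $(1+1/n)^n\le e$, condition (5) implies (2). With probability at least $1-\delta$, every point of $S_T$ is thus within $2r$ of an endpoint, and hence within $r$ of $\widehat S_N$. Conversely, every point of $\widehat S_N$ is within $r$ of some $Y_i\in S_T$. ∎

### B. Standardness of Balls and Shells

*Proof of Lemma 2:* Write $x\in\mathcal B_R$ as $x=-du$, with $\|u\|=1$ and $0\le d\le R$. Let $v$ have length $t\le R\min\{1,2\cos\alpha\}$ and satisfy $\langle v,u\rangle\ge t\cos\alpha$. Then

$$
\|x+v\|^2\le d^2-2dt\cos\alpha+t^2\le R^2,
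$$

because the middle expression is convex in $d$ and is at most $R^2$ at $d=0$ and at $d=R$. So $\mathcal B_R$ contains a fraction $\vartheta_n(\alpha)$ of $\mathcal B_h(x)$ for every $h\le R\min\{1,2\cos\alpha\}$. ∎

*Proof of Lemma 3:* Let $0<h\le\lambda$. The first two cases below establish (1) for the shell, and the third treats the points added by the wedge.

*Away from the cavity: $s+\lambda\le\|x\|\le b$.* Here $\mathcal B_h(x)\cap A(s,b)=\mathcal B_h(x)\cap\mathcal B_b$. By scaling, $\mathcal B_b$ is $(\kappa,\lambda b/R)$-standard, and $\lambda b/R\ge\lambda$.

*Near the cavity: $s\le\|x\|<s+\lambda$.* If $\|v\|\le h$ and $\langle v,x\rangle\ge0$, then $s\le\|x\|\le\|x+v\|\le s+2\lambda\le b$. So the shell contains half of $\mathcal B_h(x)$, and $\kappa\le\frac12$.

*In the wedge: $x\in K\cap\mathcal B_s$.* By (3) and $s+h\le b$,

$$
x+(K\cap\mathcal B_h)\subseteq K\cap\mathcal B_b\subseteq A(s,b)\cup(K\cap\mathcal B_s).
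$$

The set on the left lies in $\mathcal B_h(x)$ and has volume $\kappa\omega_nh^n$. ∎

### C. Lower Bound

*Proof of Theorem 2:* Place the origin at the center of the ball in (H3). The inequalities in (H2) and (4) are strict, so we can fix $s$ slightly larger than $2re^{-\mu T}$ such that

$$
s+2\lambda\le R,\qquad 2Np<\log\frac1{2\delta},\qquad\text{where }p:=\rho\kappa(s/R)^n\le\tfrac12 .
$$

*The instances.* Define $b_0^n:=R^n+(1-\kappa)s^n$ and $b_1^n:=R^n+s^n$, so that $R\le b_0<b_1\le\sqrt2\,R$. Set

$$
C:=A(s,b_0),\qquad S^{(0)}:=C\cup(K\cap\mathcal B_s),\qquad S^{(1)}:=A(s,b_1).
$$

Both sets contain $C$. With $W_i:=S^{(i)}\setminus C$,

$$
|C|=\omega_n(R^n-\kappa s^n),\qquad |W_0|=|W_1|=\kappa\omega_ns^n .
$$

Hence both have volume $\omega_nR^n$. They are compact, their boundaries lie in finitely many spheres and hyperplanes, and they are $(\kappa,\lambda)$-standard by Lemma 3. Take

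$$
F(x):=\mu x,\qquad P_0^{(i)}:=(1-p)\,\mathrm{Unif}(C)+p\,\mathrm{Unif}(W_i).
$$

The field has one-sided Lipschitz constant $\mu$, and by (H3) its flow $e^{\mu t}x$ keeps both sets in $\mathcal X$ up to time $T$. The density of $P_0^{(i)}$ equals $\rho/(\omega_nR^n)$ on $W_i$. On $C$ it is at least $1/(\omega_nR^n)$, because $\rho\le1$. By standardness, every ball centered in $S^{(i)}$ then has positive mass, so the support of $P_0^{(i)}$ is $S^{(i)}$. Thus $(S^{(i)},F,P_0^{(i)})\in\mathscr F$ for $i=0,1$.

*The two-point argument.* The target $S_T^{(0)}$ contains the origin, whereas every point of $S_T^{(1)}$ has norm at least $e^{\mu T}s>2r$. By the triangle inequality, no estimate is within Hausdorff distance $r$ of both targets. The events $E_i:=\{d_H(\widehat S_N,S_T^{(i)})>r\}$, $i=0,1$, therefore cover the space of data.

Let $Q:=\mathrm{Unif}(e^{\mu T}C)$. Each endpoint law $P_T^{(i)}$ is at least $(1-p)Q$ as a measure, so its $N$-fold product is at least $(1-p)^NQ^N$. Using $1-p\ge e^{-2p}$ for $0\le p\le\frac12$, we obtain

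$$
\sum_{i=0}^1\bigl(P_T^{(i)}\bigr)^N(E_i)\ \ge\ (1-p)^N\bigl[Q^N(E_0)+Q^N(E_1)\bigr]\ \ge\ e^{-2Np}\ >\ 2\delta .
$$

One of the two failure probabilities thus exceeds $\delta$. For a randomized estimator, include the law of its independent seed as one more factor in each product. ∎
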